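\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,parskip,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rew}{\mathtt{Rew}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\bm{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of a Better Competitive Ratio\\ in Online Resource Allocation with Replenishable Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

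\begin{document}
\maketitle

\begin{abstract}\noindent
In \emph{Online Resource Allocation} with $m$ replenishable resources, per-round budget $\rho$ and replenishment factor $\beta$, a known algorithm earns the fraction $\alpha=(\rho+\beta)/(1+\beta)$ of the optimum on adversarial inputs, up to an additive $\cO(\sqrt T)$. We study the additive loss needed to earn a fraction $\alpha+\delta$ of the best plan whose budgets never become negative. For fixed $m,\rho,\beta$ and small $\delta$, we bound this loss from below and from above by multiples of $\delta^NT$, up to $\cO(\sqrt T)$. The exponents $N$ in the two bounds agree up to an absolute constant factor for all $m,\rho,\beta$, and agree exactly when $m=1$ or $m\ge1+1/\rho$. They show a threshold at three resources. When $\beta=0$ and consumptions may have either sign, $N$ has order $1/\rho$ for one or two resources, but order $\log^2(1+1/\rho)$ for three. If $\cO(\sqrt T)$ regret is required on both stochastic and adversarial inputs, the best ratio against this benchmark is $\alpha+\Theta(T^{-1/4})$, and a dual descent algorithm attains it.
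\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

In \emph{Online Resource Allocation} (ORA), an agent answers $T$ requests one at a time, seeing the reward and the consumption of each action before choosing. It starts with $\rho T$ units of each of $m$ resources. When actions can only consume, dual descent has $\cO(\sqrt T)$ regret on i.i.d.\ requests and earns a fraction $\rho$ of the optimum on arbitrary ones \citep{blm}.

\citet{csm} extend this \emph{best-of-both-worlds} guarantee to consumptions of either sign, with a void action that restores at least $\beta$ units of every resource. Their competitive ratio is
\[\alpha:=\frac{\rho+\beta}{1+\beta}.\]
It holds even against a benchmark that ignores the budgets. Against that benchmark no improvement is possible: if every request pays $1$ and costs $1$, at most $\alpha T$ requests can be served.

This example says nothing about the usual benchmark, which must itself respect the budgets. Against it, the ratio can be traded against the additive loss. We therefore ask:
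\begin{quote}\centering
\emph{What does it cost to exceed the ratio $\alpha$, and how does the cost depend on replenishment and on the number of resources?}
\end{quote}
We give lower bounds for all algorithms, together with upper bounds showing that their exponents are tight, either exactly or up to an absolute constant factor.

\subsection{Original Contribution}

Our adversarial benchmark is the best offline plan whose budgets stay non-negative at every round. The parameters $m,\rho,\beta$ are fixed and known, and multiplicative constants may depend on them.

\begin{itemize}
\item \textbf{The cost of the ratio $\alpha+\delta$ (Theorem~\ref{thm:main}).} Every algorithm loses $(\delta/4)^{N^+}T-\cO(1)$ on some input. For small $\delta$, some algorithm, not necessarily efficient, loses only $\cO(\delta^{N^-}T+\sqrt T)$. Table~\ref{tab} lists the exponents. When they share a value $N$, the best ratio with additive loss $\cO(\sqrt T)$ is $\alpha+\Theta(T^{-1/(2N)})$. If, in addition, the best reward of each request is zero or lies in $[1/\theta,1]$, the optimal asymptotic ratio is $\alpha+\Theta(\theta^{-1/(N-1)})$.

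\item \textbf{A threshold at three resources.} A second resource changes the exponent by a factor of at most two. For $\beta=0$, a third reduces it from order $1/\rho$ to order $\log^2(1+1/\rho)$. The cause is the presence of actions that consume one resource and restore another. With non-negative consumptions and $\beta=0$, the exponent is $\lceil1/\rho\rceil$ for every $m$ (Remark~\ref{rem:mono}).

\item \textbf{The limit of best-of-both-worlds guarantees (Theorem~\ref{thm:bobw}).} An algorithm with $\cO(\sqrt T)$ regret in both settings can have ratio $\alpha+\Theta(T^{-1/4})$, and no more. An explicit modification of dual descent achieves this.
\end{itemize}

\begin{table}[t]
\caption{The exponent $N$ in the additive loss $\delta^NT$ at ratio $\alpha+\delta$. A smaller exponent means a harder problem. Here $\Lambda=\ln(1+1/\rho)$, and $\Theta$ hides absolute constants only. Entries without $\Theta$ or a range are exact.}
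\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lcc}
\toprule
\textbf{Resources} & $\beta=0$ & $\beta>0$\\
\midrule
$m=1$ & $\lceil1/\rho\rceil$ & $N_1=\lceil\log_{1+\beta}(1+\beta/\rho)\rceil$\\
$m=2$ & $\lceil(1+\rho)/(2\rho)\rceil$ & between $N_1/2$ and $N_1$\\
$m\ge3$ & $\Theta(\Lambda+\Lambda^2/\ln m)$ & $\Theta\bigl(\Lambda/\min\{1,\beta+(\ln m)/\Lambda\}\bigr)$\\
$m\ge1+1/\rho$ & $\lceil\log_2(1+1/\rho)\rceil$ & $\lceil\log_2(1+1/\rho)\rceil$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technical Challenges}

The standard hard instance consists of blocks of requests with rapidly growing rewards, and it may stop after any block. If the offline plan can serve any one block in full, the agent must serve about $\alpha+\delta$ of every block, which it cannot afford. Each additional block shrinks the smallest reward by a factor of order $\delta$. Thus the adversary wants to cover the horizon with few blocks, and for this the offline plan must acquire a large budget quickly.

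The difficulty is that a replenishment offered to the offline plan is also offered to the agent. We offer exchanges between resources at prices that form a martingale, so that only foresight makes them profitable. The offline plan must profit on \emph{every} price path. With three resources this is possible, since prices can keep moving perpendicularly to their displacement from the center of the simplex. With two resources, the price path is almost monotone with a probability bounded away from zero.

For the upper bounds we must rule out all other adversaries. We show by linear programming duality that a large minimax loss produces an almost fair price martingale. The cases $m=1$, $m=2$ and $m\ge3$ then become questions about how fast foresight can grow a budget at such prices.

\subsection{Related works}

\paragraph{Online Resource Allocation}
The closest lower bound is due to \citet{bg}, who prove that the ratio $\rho$ is optimal for one monotonic resource when the additive loss is $o(T)$. The idea of stopped blocks with geometric rewards is taken from their proof, and our lower bound for $m=1$, $\beta=0$ is a quantitative form of it. We are not aware of a matching upper bound even in that case. \citet{blm} attain the ratio $\rho$ for general ORA, and \citet{general} add long-term constraints. Ratios that depend on the range of rewards are classical for a single resource \citep{zhou,ball}. \citet{wang} study them with a known horizon and a per-round limit, for prices bounded away from zero and without replenishment.

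\paragraph{Online Learning with Replenishment}
\citet{kk} introduce non-monotonic consumption for stochastic bandits, and \citet{bwrk} obtain best-of-both-worlds guarantees in that model. \citet{chen} prove upper and lower regret bounds for stochastic online linear programs with exogenous supply. \citet{csm} prove upper bounds for the model studied here. They identify \emph{cross-constraints compensation} as an obstacle in the analysis of dual methods. Our results show that it has a cost for every algorithm. Appendix~\ref{app:rw} credits the other tools we use.

\section{Preliminaries}

Fix $m\ge1$, $\rho\in(0,1)$ and $\beta\in[0,1]$. The action set $\mathcal X$ has at least four elements, including a void action $\varnothing$. At round $t\in[T]$, the agent sees an input $\gamma_t=(f_t,\bm b_t)$ and then chooses $x_t\in\mathcal X$. Inputs satisfy
\[f_t:\mathcal X\to[0,1],\qquad \bm b_t:\mathcal X\to[-1,1]^m,\qquad f_t(\varnothing)=0,\qquad \bm b_t(\varnothing)\le-\beta\one.\]
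As in \citep{csm}, maxima over actions are attained and selected measurably. We write $v_t:=\max_xf_t(x)$ and $\Rew:=\sum_tf_t(x_t)$.

The budget \emph{after} round $t$ is $\bm B_t:=\rho T\one-\sum_{s\le t}\bm b_s(x_s)$. A plan, that is, a sequence of actions, is \emph{feasible} if $\bm B_t\ge\bm0$ for all $t$. Algorithms know $T,m,\rho,\beta$, may randomize, and must always produce feasible plans. Unless called absolute, constants may depend on $m,\rho,\beta$, but never on $T$, $\delta$, $\theta$ or $\mathcal X$.

\subsection{Lagrangian Formulation}
For $\bm\lambda\in\mathbb R^m_{\ge0}$, let $\cL_t(x,\bm\lambda):=f_t(x)-\ip{\bm\lambda}{\bm b_t(x)-\rho\one}$. We often use the identity
\begin{equation}\label{eq:alpha}
a-(1-a)\beta=\rho+(1+\beta)(a-\alpha).
\end{equation}
Its left side bounds the expected consumption of any mixture that gives weight $1-a$ to the void action.

\subsection{Stochastic Setting}
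For i.i.d.\ inputs, $\OPT_{\rm stoc}$ is the expected hindsight optimum subject only to $\bm B_T\ge\bm0$, as in \citep{csm}. The regret $R^{\rm stoc}_T$ of an algorithm is the supremum of $\OPT_{\rm stoc}-\E[\Rew]$ over input distributions.

\subsection{Adversarial Setting}
Let $\OPT(\bm\gamma)$ be the supremum of the rewards of feasible plans. The $(\alpha+\delta)$-regret of an algorithm is
\[R_T(\delta):=\sup_{\bm\gamma}\bigl\{(\alpha+\delta)\OPT(\bm\gamma)-\E[\Rew]\bigr\}.\]
Our lower bounds also hold for the larger benchmarks that impose only the final constraint, or no constraint. Our adversarial upper bounds concern $\OPT$.

For $\theta\ge1$, an input has \emph{range} $\theta$ if $v_t\in\{0\}\cup[1/\theta,1]$. Let $\alpha^*(\theta)$ be the supremum of the numbers $a$ such that $\E[\Rew]\ge a\,\OPT-o(T)$ can be guaranteed uniformly over sequences of such inputs.

\section{Hard Instances and Algorithm}

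\subsection{Markets}

\begin{definition}\label{def:market}
An \emph{$N$-block market} specifies, for every $T$, consecutive blocks of rounds with deterministic lengths $\ell_1,\dots,\ell_N\ge0$. The lengths satisfy $T-C_0\le\sum_k\ell_k\le T$ for a constant $C_0$. On a finite filtered probability space, it also specifies a martingale $\bm p_1,\dots,\bm p_N$ in the probability simplex of $\mathbb R^m$ and adapted vectors $\bm y_k\in[-1,1]^m$ with $\ip{\bm p_k}{\bm y_k}=0$. Each round of block $k$ offers:
\begin{itemize}[nosep]
\item the void action, with consumption $-\beta\one$;
\item two \emph{exchanges}, with reward $0$ and consumptions $\pm\bm y_k$;
\item a \emph{sale}, which consumes one unit of each resource in the support of $\bm p_k$ and nothing else.
\end{itemize}
For every outcome and every $k$, some feasible plan must sell in all rounds of block $k$.
\end{definition}

Any further actions, and all actions after the last block, are copies of the void action. The rewards of sales are chosen later. Blocks that run past round $T$ can be cut there. Extra resources can be added with zero price and zero exchange entries.

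\subsection{Dual Descent with a Reserve}

Algorithm~\ref{alg} modifies the dual descent of \citet{blm} and \citet{csm} by moving its spending target by $\cO(\delta)$. It uses the parameters
\[T_0:=\Bigl\lceil\frac{(1+\rho)T}{2}\Bigr\rceil,\qquad \phi:=\frac{1-\rho}{8},\qquad \overline\lambda:=\frac{5\sqrt m}{\rho},\qquad \underline\lambda:=\frac{(1+2\overline\lambda)\delta}{2\alpha\phi}.\]
We say that the \emph{reserve is full} if every resource $j$ has $\lambda_{t,j}\le\underline\lambda$ in at least $\phi T$ of the first $T_0$ rounds.

\begin{algorithm}[H]
\caption{\textsc{Dual Descent with a Reserve}}\label{alg}
\begin{algorithmic}[1]
\Require $T,\rho,\beta,\delta$
\State $\bm\lambda_1\gets\bm0$
\For{$t=1,\dots,T$}
\If{$t\le T_0$ or the reserve is full}
\State $u_t\gets2\delta\,\I\{\sum_{s<t}\sigma_s<\delta T\}$ \Comment{Overspend}
\Else
\State $u_t\gets-\sum_{s\le T_0}u_s/(T-T_0)$ \Comment{Repay}
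\EndIf
\State $\rho_{t,j}\gets\rho+u_t-(2\delta/\phi)\,\I\{t\le T_0,\ \lambda_{t,j}\le\underline\lambda\}$ for all $j\in[m]$ \Comment{Save cheap resources}
\State Observe $\gamma_t$, choose $\tilde x_t\in\argmax_x\cL_t(x,\bm\lambda_t)$ and set $\sigma_t\gets\cL_t(\tilde x_t,\bm\lambda_t)-\alpha v_t$
\State Play $\tilde x_t$ if $t\le T-2\overline\lambda\sqrt T/\rho$, and $\varnothing$ otherwise
\State $\bm\lambda_{t+1}\gets\Pi_{\mathbb R^m_{\ge0}}\bigl(\bm\lambda_t+T^{-1/2}(\bm b_t(\tilde x_t)-\bm\rho_t)\bigr)$
\EndFor
\end{algorithmic}
\end{algorithm}

The quantity $\sigma_t$ is the surplus over the guarantee $\alpha v_t$. The algorithm overspends until the total surplus reaches $\delta T$. It pays for this by saving each resource while its multiplier is $\cO(\delta)$. If some resource is rarely that cheap, the overspending is repaid in the last rounds.

\section{Theoretical results}\label{sec:th}

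We first relate the regret to a number of blocks, from both sides. We then derive the adversarial bounds and the best-of-both-worlds trade-off. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Counting the Blocks}

For a continuous non-decreasing function $w>0$, set $t_0=0$ and $t_k=t_{k-1}+w(t_{k-1})$, and let $N[w]$ be the first $k$ with $t_k\ge1$. This counts the blocks needed when an offline plan can hold $w(t)T$ units at time $tT$. Define
\[N_1:=N[\rho+\beta t],\qquad N_2:=N[\min\{\rho+t,\,2\rho+2\beta t\}],\qquad N_\infty:=N[\rho+t].\]
All three are at least $2$, since $t_1=\rho<1$. Solving the recurrences gives $N_\infty=\lceil\log_2(1+1/\rho)\rceil$ and, for $\beta>0$, $N_1=\lceil\log_{1+\beta}(1+\beta/\rho)\rceil$. For $\beta=0$ it gives $N_1=\lceil1/\rho\rceil$ and $N_2=\lceil(1+\rho)/(2\rho)\rceil$. Moreover, $N_2\ge N[2\rho+2\beta t]\ge N_1/2$, because two steps for $\rho+\beta t$ advance at least as far as one step for $2\rho+2\beta t$. Finally, put
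\[\Lambda:=\ln(1+1/\rho),\qquad D:=\min\{1,\ \beta+(\ln m)/\Lambda\}.\]

\begin{lemma}\label{lem:lower}
Suppose that an $N$-block market exists, with $N\ge2$. Then every algorithm has $R_T(\delta)\ge(\delta/4)^NT-C_0$ for all $\delta\in(0,1]$. Moreover, $\alpha^*(\theta)\le\alpha+2\theta^{-1/(N-1)}$ for all $\theta\ge1$.
\end{lemma}

\begin{lemma}\label{lem:markets}
An $N$-block market exists in each of the following cases:
\begin{enumerate}[(a),nosep]
\item $m\ge1$ and $N=N_1$;
\item $m\ge1+1/\rho$ and $N=N_\infty$;
\item $m=2$, $\beta=0$ and $N=N_2$;
\item $m\ge3$, for some $N\ge2$ that is at most an absolute constant times $\Lambda/D$.
\end{enumerate}
\end{lemma}

For the converse, we consider arbitrary inputs whose prices are only approximately fair.

\begin{definition}\label{def:fair}
Let $\kappa\in(0,1/4]$ and $n:=\lfloor(1-\kappa)T\rfloor$. Consider a finite filtered probability space with trivial initial $\sigma$-field. A \emph{$\kappa$-fair process} consists of adapted inputs $\gamma_1,\dots,\gamma_n$, a martingale $\bm p_0,\dots,\bm p_n$ in the simplex, and adapted errors $e_t\ge0$, such that
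\[\ip{\bm p_t}{\bm b_t(x)}\ge-\beta-e_t\quad\text{for all $t,x$},\qquad\E\sum_{t\le n}e_t\le\kappa T.\]
At a given outcome, an interval $(s,s']$ is \emph{$\kappa$-binding} if every feasible plan satisfies
\[\sum_{s<t\le s'}\bigl(1-\ip{\bm p_t}{\bm b_t(x_t)}\bigr)\ge\kappa T.\]
We say that \emph{$N$ blocks are needed} if there is a $\kappa$ with the following property. For all large $T$, there are at most $1/\kappa$ disjoint deterministic intervals in $(0,n]$ such that, for every $\kappa$-fair process, at least $N-1$ of them are $\kappa$-binding with probability at least $\kappa$.
\end{definition}

Informally, a binding interval is too long to be served in full, even with foresight.

\begin{lemma}\label{lem:upper}
Suppose that $N\ge2$ blocks are needed. Then there are constants $C,c,\delta_0>0$ such that, for all $T$ and $\delta\in(0,\delta_0]$, some deterministic algorithm has $R_T(\delta)\le C(\delta^NT+\sqrt T)$. Moreover, $\alpha^*(\theta)\ge\alpha+c\,\theta^{-1/(N-1)}$ for all $\theta\ge1$.
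\end{lemma}

The proof writes the design of an algorithm as a linear program over all input histories. An optimal dual solution yields a fair process and a scale for the rewards. This scale must grow by a factor of order $1/\delta$ across each binding interval. Since rewards are at most $1$, its initial value is $\cO(\delta^{N-1})$.

\begin{lemma}\label{lem:needed}
$N$ blocks are needed in each of the following cases:
\begin{enumerate}[(a),nosep]
\item $m=1$ and $N=N_1$;
\item $m\ge1$ and $N=N_\infty$;
\item $m=2$ and $N=N_2$;
\item $m\ge3$, for some $N\ge2$ that is at least a positive absolute constant times $\Lambda/D$.
\end{enumerate}
\end{lemma}

\subsection{Adversarial Setting}

\begin{theorem}\label{thm:main}
Fix $m,\rho,\beta$. There are integers $2\le N^-\le N^+$ and constants $C,c,\delta_0>0$ such that:
\begin{enumerate}[(i),nosep]
\item for all $T$ and $\delta\in(0,1]$, every algorithm has $R_T(\delta)\ge(\delta/4)^{N^+}T-C$;
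\item for all $T$ and $\delta\in(0,\delta_0]$, some deterministic algorithm has $R_T(\delta)\le C(\delta^{N^-}T+\sqrt T)$;
\item for all $\theta\ge1$, we have $c\,\theta^{-1/(N^--1)}\le\alpha^*(\theta)-\alpha\le2\theta^{-1/(N^+-1)}$.
\end{enumerate}
The exponents can be chosen as follows.
\begin{itemize}[nosep]
\item If $m=1$, then $N^-=N^+=N_1$.
\item If $m=2$, then $N_1/2\le N^-\le N^+\le N_1$. If also $\beta=0$, both equal $\lceil(1+\rho)/(2\rho)\rceil$.
\item If $m\ge3$, both are within absolute constant factors of $\Lambda/D$.
\item If $m\ge1+1/\rho$, then $N^-=N^+=\lceil\log_2(1+1/\rho)\rceil$.
\end{itemize}
\end{theorem}

The theorem follows by taking $N^+$ from Lemma~\ref{lem:markets} and $N^-$ from Lemma~\ref{lem:needed}, and applying Lemmas~\ref{lem:lower} and~\ref{lem:upper}. The inequality $N^-\le N^+$ follows from (i) and (ii) by letting $T\to\infty$ and then $\delta\to0$.

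With many resources the exponent does not depend on $\beta$. Exchanges then let the offline plan replenish at the largest possible rate, whatever the void action provides.

\begin{remark}\label{rem:mono}
If inputs are restricted to $\bm b_t(x)\ge-\beta\one$ for all $x$, then (i)--(iii) hold with $N^-=N^+=N_1$ for every $m$. For $\beta=0$ this is monotonic ORA. The proof is at the end of Appendix~\ref{app:needed}.
\end{remark}

\subsection{Stochastic and Adversarial Settings Together}

\begin{theorem}\label{thm:bobw}
Fix $m,\rho,\beta$. For all $T$ and $\delta\in(0,1]$, every algorithm satisfies
\[R_T^{\rm stoc}+\frac{\rho\delta}{2}\bigl(R_T(\delta)+1\bigr)\ge\frac{\rho^2\delta^2}{4}\,T.\]
Conversely, there are constants $C,\delta_0>0$ such that, for $T\ge C$ and $\delta\in(0,\delta_0]$, Algorithm~\ref{alg} is feasible and
\[\max\{R_T^{\rm stoc},R_T(\delta)\}\le C(\delta^2T+\sqrt T).\]
\end{theorem}

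Hence both regrets can be $\cO(\sqrt T)$ if and only if $\delta=\cO(T^{-1/4})$. A better ratio requires keeping order $\delta T$ units in reserve whenever the rewards seen so far have order $\delta$. If the inputs turn out to be i.i.d., that reserve is wasted. Whenever $N^->2$, the stochastic guarantee therefore reduces the achievable $\delta$ by a polynomial factor in $T$.

\section{Discussion and Open Problems}

Against feasible plans, the ratio of \citet{csm} can be raised by order $T^{-1/4}$, and no further, while keeping both $\cO(\sqrt T)$ guarantees. For adversarial inputs alone, the possible gain is governed by the exponents of Table~\ref{tab}. Three questions remain.
\begin{itemize}
\item Exact exponents: for $m=2$ with $\beta>0$, and for $3\le m<1+1/\rho$, we determine the exponent in general only up to a constant factor.
\item Efficiency: the algorithm of Lemma~\ref{lem:upper} solves a linear program of exponential size. Can a dual-based method attain the same exponents?
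\item Uniformity: our upper bounds take $\delta$ small after $m,\rho,\beta$ are fixed. They do not describe regimes in which $m$ or $1/\rho$ grows with $T$.
\end{itemize}

\newpage
\appendix
\section{Additional Related Works}\label{app:rw}

Obtaining martingale prices by duality is the mechanism behind the finite fundamental theorem of asset pricing \citep{hp}. Perpendicular steps are a standard strategy in balancing games \citep{spencer}. \citet{fkr} use martingales of this kind on three assets to show that volatility need not create short-term relative arbitrage. Here they serve to make an offline budget grow on every path. The relation between the variation of a simplex-valued martingale and its entropy is studied by \citet{neyman}. Repeatedly halving a hidden set of resources is familiar from load balancing \citep{anr}. The greedy vector rounding in Appendix~\ref{app:upper} is folklore. The bound on the multipliers in Appendix~\ref{app:bobw} adapts the argument of \citet{csm} to moving targets.

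\section{Omitted Proofs and Lemmas}\label{app:proofs}

\subsection{Lower Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Fix an algorithm and $\varepsilon\in(0,1/2]$. Give the sales of block $k$ the reward $r_k:=\varepsilon^{N-k}$. Let $a_k$ be the expected number of sales in block $k$, over the market and the independent random seed of the algorithm.

During block $k$, the quantity $\ip{\bm p_k}{\bm B_t}$ falls by $1$ at a sale and rises by at most $\beta$ otherwise. The budget at the end of block $k$ is determined by the seed and the first $k$ blocks. Replacing $\bm p_k$ by $\bm p_{k+1}$ at that time therefore preserves the expectation. Since the final budget is non-negative,
\[0\le\rho T+\beta T-(1+\beta)\sum_ka_k,\qquad\text{that is,}\qquad\sum_ka_k\le\alpha T.\]

Now stop the market after block $k$, making all later actions copies of the void action. The behavior of the algorithm in the first $k$ blocks is unchanged, and $\OPT\ge r_k\ell_k$ at every outcome. If $R\ge0$ bounds the $(\alpha+\delta)$-regret on all stopped sequences, then
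\[R\ge(\alpha+\delta)r_k\ell_k-\sum_{i\le k}r_ia_i.\]
Divide by $r_k$ and sum over $k$. Using $\sum_k1/r_k\le2\varepsilon^{1-N}$ and $1/(1-\varepsilon)\le1+2\varepsilon$, we obtain
\begin{equation}\label{eq:lb}
2\varepsilon^{1-N}R\ge(\alpha+\delta)(T-C_0)-(1+2\varepsilon)\alpha T\ge(\delta-2\varepsilon)T-2C_0.
\end{equation}
The choice $\varepsilon=\delta/4$ gives the first claim. For the second, take $\varepsilon=\theta^{-1/(N-1)}$. If $\varepsilon>1/2$, the claim follows from $\alpha^*(\theta)\le1$. Otherwise all inputs above have range $\theta$, and $R=o(T)$ in \eqref{eq:lb} forces $\delta\le2\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:markets}]
In each construction the number of blocks is independent of $T$, so rounding lengths down changes their total by $\cO(1)$.

\emph{(a)} Let $\bm p_k$ be uniform, $\bm y_k=\bm0$, and $\ell_k=\lfloor\rho T+\beta\sum_{i<k}\ell_i\rfloor$. A plan that plays the void action before block $k$ can sell throughout it. By the definition of $N_1$, the first $N_1$ lengths sum to at least $T-\cO(1)$.

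\emph{(b)} Let $N=N_\infty$, so that $2^{N-1}<1+1/\rho\le m$. Index $2^{N-1}$ resources by $\{\pm1\}^{N-1}$ and draw one of them, $J$, uniformly. Let $A_k$ be the set of resources that agree with $J$ in the first $k-1$ coordinates. Block $k$ reveals $A_k$, and $\bm p_k$ is uniform on it. Set $y_{k,j}=j_k\I\{j\in A_k\}$ for $k<N$, $\bm y_N=\bm0$, and $\ell_k=2^{k-1}\lfloor\rho T\rfloor$.

Suppose that a plan enters block $k$ with at least $\ell_k$ units of each resource in $A_k$, as it does for $k=1$. It can then sell throughout the block. If $k<N$, it can instead play the exchange with consumption $-J_k\bm y_k$ throughout. This is feasible and leaves at least $2\ell_k=\ell_{k+1}$ units of each resource in $A_{k+1}$. By induction every block can be served in full. Finally, $(2^N-1)\rho\ge1$.

\emph{(c)} Use a first block of length $\lfloor\rho T\rfloor$, with $\bm p_1=(1/2,1/2)$ and $\bm y_1=(1,-1)$. Then move the price to a uniformly random vertex and keep it there, with $\bm y_k=\bm0$. Exchanging in the first block yields at least $2\lfloor\rho T\rfloor$ units of the selected resource, so all later blocks may have this length. We have $(2N_2-1)\rho\ge1$.

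\emph{(d)} If $\beta>(\ln m)/\Lambda$, then $D\le2\beta$ and (a) suffices, since $N_1\le1+2\Lambda/\beta\le1+4\Lambda/D$. Otherwise $\Lambda+\Lambda^2/\ln m\le3\Lambda/D$, and it is enough to build a market with at most an absolute constant times $\Lambda+\Lambda^2/\ln m$ blocks. Set
\[d:=\min\{\lfloor\log_3m\rfloor,\lceil\Lambda\rceil\},\qquad r:=\lceil(12\Lambda/d)^2\rceil,\qquad h:=\frac1{6\sqrt r}.\]
Index $3^d$ resources by $\{1,2,3\}^d$. The price is a product of $d$ distributions on $\{1,2,3\}$, all initially uniform. There are $rd$ stages, and each factor moves in $r$ of them.

To move a factor $\bm q$, choose a unit vector $\bm a\in\mathbb R^3$ orthogonal to both $\one$ and $\bm q$. Draw a fresh uniform sign $\chi$ and set $\bm q'=\bm q+\chi h\bm a$. For either sign, $\|\bm q-\one/3\|_2^2$ increases by exactly $h^2$. It never exceeds $rh^2=1/36$, so $\bm q'$ is a probability vector. The product price is a martingale.

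Extend $\bm a$ to a vector $\hat{\bm a}$ on the resources by reading the coordinate of the moving factor. If $\bm p,\bm p'$ are the prices before and after the move, then $\ip{\bm p}{\hat{\bm a}}=0$ and $\ip{\bm p'}{\hat{\bm a}}=\chi h$. The stage has two blocks, with price and exchange vector
\[(\bm p,\ \hat{\bm a})\qquad\text{and}\qquad(\bm p',\ \hat{\bm a}-\chi h\one).\]
The sign $\chi$ is revealed only in the second block. Exchange entries have absolute value at most $\sqrt{2/3}+1/6<1$.

Let $W_0=\rho T$ and $W_{i+1}=W_i+h\lfloor W_i\rfloor$. Both blocks of stage $i+1$ have length $\lfloor W_i\rfloor$. A plan that enters this stage with budget $W_i\one$ can sell throughout either block, playing the void action in the other. Alternatively, it can use the exchange with consumption $-\chi\hat{\bm a}$ in the first block and the one with consumption $\chi\hat{\bm a}-h\one$ in the second. Its budget then moves linearly from $W_i\one$ to $W_i\one+\chi\lfloor W_i\rfloor\hat{\bm a}\ge\bm0$, and from there to $W_{i+1}\one$. By induction, every block can be served in full on every path.

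Append a last block of length $\lfloor W_{rd}\rfloor$, with unchanged price and zero exchange vector. Since
\[rd\ln(1+h)\ge rdh/2=d\sqrt r/12\ge\Lambda,\]
we have $W_{rd}\ge T-\cO(1)$. The number of blocks is $2rd+1\le288\Lambda^2/d+2d+1$. As $\Lambda\ge\ln2$, this has the required order.
\end{proof}

\subsection{From Binding Intervals to Algorithms}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Take $\kappa$ and $n$ from Definition~\ref{def:fair}. We may assume that $T$ is large, by increasing $C$. Put
\[a:=\alpha+\delta,\qquad\varepsilon:=\min\{\alpha,(1-\alpha)/2,\kappa\rho/4\}.\]
We require $\delta\le\delta_0\le\kappa\varepsilon/4$, and decrease $\delta_0$ once more in Step 4.

\emph{Step 1: reduction to fractional policies.}
Round rewards up and consumptions down to multiples of $1/T$. This preserves the assumptions on inputs and does not decrease $\OPT$. It changes the total reward and each cumulative consumption of a plan by at most $1$. A rounded input is described by its set of reward--consumption vectors and by the vector of the void action. Thus there are finitely many rounded inputs.

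A \emph{fractional policy} maps each history of rounded inputs to a distribution over the current actions. Suppose that, on every rounded sequence, such a policy has all expected cumulative consumptions at most $\rho T$ and expected reward at least $a\OPT-R$. We turn it into a deterministic algorithm with $R_T(\delta)\le R+\cO(\sqrt T)$.

Let $E:=2\sqrt{(m+1)T}$. Mix each distribution with the void action, giving the latter weight $(E+1)/(\rho T)$. The cumulative consumptions are now at most $\rho T-E-1$, and the reward falls by $\cO(\sqrt T)$. In each round, consider the deviation of an action's reward--consumption vector from the mean of the distribution. Choose an action whose deviation has non-positive inner product with the sum of the past deviations. One exists because deviations have mean zero. The squared norm of the sum grows by at most $4(m+1)$ per round, so its coordinates never exceed $E$ in absolute value. The resulting plan is feasible for the original inputs and loses a further $E+1$ at most.

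\emph{Step 2: a linear program.}
The \emph{baseline} distribution plays an action of reward $v_t$ with probability $a$, and the void action otherwise. By \eqref{eq:alpha}, it consumes at most $\bar b:=\rho+(1+\beta)\delta$ of each resource.

Let $\OPT_t$ be the best reward of a feasible plan in the first $t$ rounds, and let $L_t:=\sum_{s\le t}v_s-\OPT_t$. Since $\OPT_t\le\OPT_{t-1}+v_t$, the sequence $L_t$ is non-negative and non-decreasing.

For each nonempty history $h$ of length at most $n$, let $\Xi_h$ be the set of distributions on the actions of its last input that give the void action weight at least $1-a-\varepsilon$. Write $h_t=(\gamma_1,\dots,\gamma_t)$. We minimize $R$ over choices $\xi_h\in\Xi_h$ subject to the following constraints for every sequence of length $n$:
\begin{equation}\label{eq:lp}
a\OPT_n-\sum_{t\le n}\E_{\xi_{h_t}}f_t\le R,\qquad\sum_{t\le n}\E_{\xi_{h_t}}\bm b_t\le(\rho n-2\delta T)\one.
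\end{equation}
This finite linear program is bounded below. It is feasible because always playing the void action satisfies the second constraint.

Extend an optimal solution by the baseline after round $n$. Up to round $n$, the consumption per round is at most $\rho+4\varepsilon\le(1+\kappa)\rho$, so cumulative consumptions are at most $\rho T$. After round $n$ the same holds by \eqref{eq:lp} and $\bar b\le\rho+2\delta$. The reward is at least $a\OPT-R$, since $\OPT\le\OPT_n+\sum_{t>n}v_t$. It remains to bound the optimal value $R$. Assume that $R>0$.

\emph{Step 3: the dual solution is a fair process.}
Let $P(\bm\gamma)\ge0$ and $\bm\mu(\bm\gamma)\in\mathbb R^m_{\ge0}$ be optimal multipliers of the constraints \eqref{eq:lp}. As $R$ is a free variable, $P$ is a probability distribution. Define $P(h)$ and $\bm\mu(h)$ by summing over the extensions of $h$, and put $M:=\sum_{\bm\gamma}\|\bm\mu(\bm\gamma)\|_1$. Strong duality gives
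\[R=a\,\E_P\OPT_n-M(\rho n-2\delta T)-\sum_h\max_{\xi\in\Xi_h}\E_\xi\bigl[P(h)f_h-\ip{\bm\mu(h)}{\bm b_h}\bigr],\]
where $f_h,\bm b_h,v_h$ refer to the last input of $h$. Define
\[G(h):=\max_{\xi\in\Xi_h}\E_\xi\bigl[P(h)(f_h-av_h)+\ip{\bm\mu(h)}{\bar b\one-\bm b_h}\bigr].\]
The baseline shows that $G(h)\ge0$. Using $\sum_h\|\bm\mu(h)\|_1=nM$ and $\sum_hP(h)v_h=\E_P\sum_{t\le n}v_t$, we get
\begin{equation}\label{eq:dual}
R+a\,\E_PL_n+\sum_hG(h)=M\bigl((\bar b-\rho)n+2\delta T\bigr)\le4\delta TM.
\end{equation}
In particular $M>0$. From now on, draw the inputs from $Q(\bm\gamma):=\|\bm\mu(\bm\gamma)\|_1/M$, and set
\[\bm p_t:=\frac{\bm\mu(h_t)}{\|\bm\mu(h_t)\|_1},\qquad z_t:=\frac{P(h_t)}{\|\bm\mu(h_t)\|_1},\qquad e_t:=\frac{G(h_t)}{\varepsilon\|\bm\mu(h_t)\|_1}.\]
Summing over the one-step extensions of a history that have positive $Q$-probability shows that $\bm p_t$ is a martingale and that $z_t$ is a non-negative supermartingale. Also $z_0=1/M$ and $\E_Q[z_tL_t]\le\E_P[L_t]/M$. Hence \eqref{eq:dual} gives
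\begin{equation}\label{eq:moments}
z_0\le\frac{4\delta T}{R},\qquad\E_Q\sum_te_t\le\frac{4\delta T}{\varepsilon},\qquad\E_Q[z_tL_t]\le\frac{4\delta T}{\alpha}\quad(t\le n).
\end{equation}

We test the maximum defining $G$ on perturbations of the baseline. Changing its weight $a$ to $a\pm\varepsilon$, and moving weight $\varepsilon$ from the void action to an arbitrary $x$, give respectively
\begin{equation}\label{eq:tests}
|z_tv_t-(1+\beta)|\le e_t,\qquad z_tf_t(x)-\beta-\ip{\bm p_t}{\bm b_t(x)}\le e_t.
\end{equation}
The second inequality and \eqref{eq:moments} show that the process is $\kappa$-fair. Together, the two inequalities imply
\begin{equation}\label{eq:key}
1-\ip{\bm p_t}{\bm b_t(x)}\le2e_t+z_t\bigl(v_t-f_t(x)\bigr)\qquad\text{for all $x$}.
\end{equation}

\emph{Step 4: each binding interval contributes a factor $\delta$.}
Let $n_0:=\lfloor\kappa T/8\rfloor$, and intersect the intervals of Definition~\ref{def:fair} with $(n_0,n-n_0]$. Each term $1-\ip{\bm p_t}{\bm b_t}$ lies in $[0,2]$, so a $\kappa$-binding interval remains $(\kappa/2)$-binding. By averaging in \eqref{eq:moments}, there are deterministic times $t_-\in(0,n_0]$ and $t_+\in(n-n_0,n]$ with $\E_Qe_{t_\pm}=\cO(\delta)$.

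Let $\mathcal S$ consist of $0$, $t_-$ and the endpoints of the intervals, so that $|\mathcal S|\le2+2/\kappa$. Apply Markov's inequality, the maximal inequality for non-negative supermartingales, and a union bound. They give a constant $A$, independent of $T$ and $\delta$, such that with probability greater than $1-\kappa$,
\[\sum_te_t\le A\delta T,\qquad e_{t_\pm}\le A\delta,\qquad z_sL_s\le A\delta T\ \text{ and }\ \max_{t\ge s}z_t\le Az_s\quad\text{for all }s\in\mathcal S.\]
Thus some outcome satisfies all these bounds and has $N-1$ binding intervals. Fix it, and require $\delta_0\le\kappa/(8A)$.

Let $(s,s']$ be binding. Sum \eqref{eq:key} over this interval along a plan attaining $\OPT_{s'}$. This gives $\kappa T/2\le2A\delta T+Az_sL_{s'}$, so $z_sL_{s'}\ge\kappa T/(4A)$. Since $z_{s'}L_{s'}\le A\delta T$, we conclude that
\[z_{s'}\le(4A^2\delta/\kappa)\,z_s.\]
By \eqref{eq:tests} and $e_{t_\pm}\le1/2$, we have $1/2\le z_tv_t\le5/2$ at $t=t_\pm$. In particular $z_{t_+}\ge1/2$. Chaining over the $N-1$ intervals yields
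\begin{equation}\label{eq:chain}
\frac12\le z_{t_+}\le A\Bigl(\frac{4A^3\delta}{\kappa}\Bigr)^{N-1}z_{t_-}.
\end{equation}
As $z_{t_-}\le Az_0\le4A\delta T/R$, it follows that $R=\cO(\delta^NT)$. This proves the first claim.

For the second claim, restrict the linear program to inputs of range $\theta$, a property preserved by rounding. Then $v_{t_-}>0$ implies $v_{t_-}\ge1/\theta$, so $z_{t_-}\le5\theta/2$. For $\delta=c\,\theta^{-1/(N-1)}$ with a small constant $c\le\delta_0$, this contradicts \eqref{eq:chain}. Hence $R\le0$, and Step 1 gives ratio $\alpha+\delta$ with additive loss $\cO(\sqrt T)$.
\end{proof}

\subsection{Finding Binding Intervals}\label{app:needed}

We use two facts about martingales on a finite probability space.

\begin{lemma}\label{lem:survive}
Let $(\bm p_t)_{t\le n}$ be a martingale in the simplex of $\mathbb R^m$. With probability at least $1/2$, some $j$ has $p_{t,j}\ge1/(2m)$ for all $t$.
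\end{lemma}
\begin{proof}
Given the whole path, draw $J$ from $\bm p_n$. Stop at the first time when $p_{t,j}<1/(2m)$. By optional stopping, the probability that this time exists and $J=j$ is at most $1/(2m)$. Sum over $j$.
\end{proof}

\begin{lemma}\label{lem:monotone}
For every $\eta\in(0,1)$ there is $q(\eta)>0$ such that every $[0,1]$-valued martingale $(X_t)_{t\le n}$ satisfies
\[\Pr\Bigl(X_t\ge\max_{s\le t}X_s-2\eta\ \text{ for all }t\le n\Bigr)\ge q(\eta).\]
\end{lemma}
\begin{proof}
Let $\tau_0=0$. Let $\tau_{i+1}$ be the first $t>\tau_i$ with $|X_t-X_{\tau_i}|\ge\eta$, or $n$ if there is none. Call step $i$ a \emph{fall} if $X_{\tau_{i+1}}\le X_{\tau_i}-\eta$. The increment has conditional mean zero and is at most $1$, so the conditional probability of no fall is at least $\eta/(1+\eta)$.

Put $k=\lfloor1/\eta\rfloor+1$. With probability at least $q(\eta):=(\eta/(1+\eta))^k$, none of the first $k$ steps is a fall. On this event, each of these steps that ends before $n$ rises by at least $\eta$, and hence $\tau_k=n$. For $\tau_i<t\le\tau_{i+1}$, all values before time $t$ are at most $X_{\tau_i}+\eta$, while $X_t\ge X_{\tau_i}-\eta$.
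\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:needed}(a)--(c)]
Let $w$ be the function with $N=N[w]$, so that $t_{N-1}<1$. By continuity, there is $\zeta\in(0,1)$ such that the recurrence for $w+2\zeta$ gives times $t'_k$ with $t'_{N-1}<1$. Let $s_k:=\lfloor t'_kT\rfloor$. The $N-1$ intervals $(s_{k-1},s_k]$ lie in $(0,n]$ when $\kappa$ is small.

Consider the event that some resource $j$ satisfies
\begin{equation}\label{eq:event}
p_{t,j}\ge\frac1{2m}\quad\text{and}\quad B_{t,j}\le\bigl(w(t/T)+\zeta\bigr)T\qquad\text{for all $t\le n$ and all feasible plans}.
\end{equation}
On this event, since all consumptions are at most $1$, every feasible plan has
\[\sum_{s_{k-1}<t\le s_k}\bigl(1-\ip{\bm p_t}{\bm b_t(x_t)}\bigr)\ge\frac1{2m}\sum_{s_{k-1}<t\le s_k}\bigl(1-b_{t,j}(x_t)\bigr)\ge\frac{s_k-s_{k-1}-B_{s_{k-1},j}}{2m}\ge\frac{\zeta T-1}{2m}.\]
All the intervals are then $\kappa$-binding, for small $\kappa$ and large $T$. It suffices to show that the probability of \eqref{eq:event} is bounded away from zero, uniformly over $T$ and over $\kappa$-fair processes with small $\kappa$.

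\emph{(a)} For $m=1$, fairness gives $B_t\le\rho T+\beta t+\sum_se_s$. By Markov's inequality, \eqref{eq:event} has probability at least $1-\kappa/\zeta$.

\emph{(b)} We always have $B_{t,j}\le\rho T+t$, so Lemma~\ref{lem:survive} gives probability at least $1/2$.

\emph{(c)} Assume without loss of generality that $p_{0,1}\ge1/2$. Let $X_t=p_{t,1}$, $\bar X_t=\max_{s\le t}X_s$ and $\eta=\zeta/16$. With probability at least $q(\eta)-4\kappa/\zeta$, the event of Lemma~\ref{lem:monotone} occurs and $\sum_te_t\le\zeta T/4$. In that case $X_t\ge1/4$. Moreover, $\bar{\bm p}_t:=(\bar X_t,1-\bar X_t)$ satisfies $\|\bar{\bm p}_t-\bm p_t\|_1\le4\eta$.

The ratio $r_t:=(1-\bar X_t)/\bar X_t$ is non-increasing and lies in $[0,1]$. For a feasible plan, let $Y_t:=B_{t,1}+r_tB_{t,2}$. Then $Y_0\le2\rho T$ and, because $B_{t-1,2}\ge0$,
\[Y_t-Y_{t-1}\le-\ip{\bar{\bm p}_t}{\bm b_t(x_t)}/\bar X_t\le2(\beta+e_t+4\eta).\]
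Thus $B_{t,1}\le Y_t\le2\rho T+2\beta t+\zeta T$. Since also $B_{t,1}\le\rho T+t$, the event \eqref{eq:event} holds with $j=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:needed}(d)]
If $D\ge10^{-4}$, part (b) suffices, since $N_\infty\ge\Lambda$. Assume therefore that $D=\beta+(\ln m)/\Lambda<10^{-4}$. Throughout, $\kappa\le\rho$ is small and $T$ is large.

\emph{Step 1: a slowly growing lower bound on the prices.}
Put $g_t:=\rho T+t$ and $a_t:=\sqrt{g_t/g_{t-1}}$. Define, coordinatewise,
\[\bm\nu_0:=\bm p_0,\qquad\bm\nu_t:=\min\{\bm p_t,a_t\bm\nu_{t-1}\},\]
and let $d_t:=\|\bm p_t-\bm\nu_t\|_1=1-\|\bm\nu_t\|_1$. Consider
\[\Phi(\bm p,\bm\nu):=\sum_j\bigl(p_j\ln(p_j/\nu_j)-p_j+\nu_j\bigr),\]
where the logarithmic term is zero if $p_j=0$. A price that reaches zero stays there, so all values of $\Phi$ below are finite. Each summand is non-negative and vanishes when $\nu_j=p_j$. Hence $\Phi(\bm p_t,\bm\nu_t)\le\Phi(\bm p_t,a_t\bm\nu_{t-1})$. Writing $H$ for entropy, the martingale property gives
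\[\E\Phi(\bm p_t,\bm\nu_t)-\E\Phi(\bm p_{t-1},\bm\nu_{t-1})\le\E H(\bm p_{t-1})-\E H(\bm p_t)+(a_t-1-\ln a_t)-(a_t-1)\E d_{t-1}.\]
We have $\sum_{t\le n}(a_t-1-\ln a_t)=\cO(1/T)\le\ln m$ and $a_t-1\ge1/(3g_{t-1})$. Summing over $t$, and using $\Phi(\bm p_0,\bm\nu_0)=0$ and $0\le H\le\ln m$, yields
\begin{equation}\label{eq:entropy}
\E\sum_{t<n}\frac{d_t}{g_t}\le6\ln m.
\end{equation}

\emph{Step 2: the budget of any plan.}
For a feasible plan let $Y_t:=\ip{\bm\nu_t}{\bm B_t}\ge0$, so that $Y_0=g_0$. Since $\bm\nu_t\le a_t\bm\nu_{t-1}$ and $\bm B_{t-1}\ge\bm0$,
\begin{equation}\label{eq:wealth}
\frac{Y_t}{\sqrt{g_t}}\le\frac{Y_{t-1}}{\sqrt{g_{t-1}}}+\frac{d_t-\ip{\bm p_t}{\bm b_t(x_t)}}{\sqrt{g_t}}.
\end{equation}
Fairness and $\sum_{t=1}^sg_t^{-1/2}\le2\sqrt{g_s}$ now give a bound that does not depend on the plan:
\[\frac{Y_s}{g_s}\le U_s:=2\beta+\sqrt{\frac{g_0}{g_s}}+\sum_{t=1}^s\frac{e_t+d_t}{g_t}\sqrt{\frac{g_t}{g_s}}.\]

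\emph{Step 3: geometric intervals.}
Let $\Delta:=10^4D<1$ and $K:=\lfloor\Lambda/(2\Delta)\rfloor$. Since $\Lambda>10^4$, we have $K\ge\Lambda/(4\Delta)$. Define $s_k:=\lfloor\rho T((1+\Delta)^k-1)\rfloor$ for $0\le k\le K$. Then $s_K/T\le\rho(e^{\Lambda/2}-1)<1$, so $s_K<n$ for small $\kappa$. For large $T$,
\[(1+\Delta/2)g_{s_k}\le g_{s_{k+1}}\le4g_{s_k}.\]
Sum \eqref{eq:wealth} over $I_k:=(s_k,s_{k+1}]$ and multiply by $\sqrt{g_{s_k}}$. The weights $\sqrt{g_{s_k}/g_t}$ lie in $[1/2,1]$, and the quantities $d_t$, $1-\ip{\bm p_t}{\bm b_t(x_t)}$ and $Y_{s_{k+1}}$ are non-negative. We obtain
\[\sum_{t\in I_k}\bigl(1-\ip{\bm p_t}{\bm b_t(x_t)}\bigr)\ge\frac{s_{k+1}-s_k}{2}-Y_{s_k}-\sum_{t\in I_k}d_t\ge g_{s_k}\Bigl(\frac\Delta4-Z_k\Bigr),\]
where $Z_k:=U_{s_k}+4\sum_{t\in I_k}d_t/g_t$. If $\kappa\le\rho\Delta/8$, then $I_k$ is $\kappa$-binding whenever $Z_k\le\Delta/8$.

For each $t\ge0$, comparison with a geometric series gives $\sum_{k:s_k\ge t}\sqrt{g_t/g_{s_k}}\le6/\Delta$. Using \eqref{eq:entropy}, $\E\sum_te_t/g_t\le\kappa/\rho\le1$ and $\ln m>1$, we find
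\[\E\sum_{k<K}Z_k\le2\beta K+\frac6\Delta(2+6\ln m)+24\ln m\le2\beta K+\frac{72\ln m}{\Delta}\le288DK.\]
The expected number of $k<K$ with $Z_k>\Delta/8$ is therefore at most $2304DK/\Delta<K/4$. With probability at least $1/2$, at least $K/2$ intervals are binding. So $\lceil K/2\rceil+1\ge\Lambda/(8\cdot10^4D)$ blocks are needed.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:mono}]
The market of Lemma~\ref{lem:markets}(a) has $\bm b_t\ge-\beta\one$, which gives the lower bound on the regret and the upper bound on $\alpha^*(\theta)$. For the converse, restrict the linear program \eqref{eq:lp} to roundings of the allowed inputs. In the resulting fair process, every plan has $B_{t,j}\le\rho T+\beta t+1$. By Lemma~\ref{lem:survive}, the event \eqref{eq:event} with $w(t)=\rho+\beta t$ has probability at least $1/2$ for large $T$. The proof of Lemma~\ref{lem:upper} then applies with $N=N_1$.
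\end{proof}

\subsection{Proof of Theorem~\ref{thm:bobw}}\label{app:bobw}

\begin{proof}[Proof of the lower bound]
Put $r:=\rho\delta/2$ and $\ell:=\lfloor\rho T\rfloor$. In both inputs below, the void action consumes $-\beta\one$. Every other action has reward $r$ and consumption $\rho\one$ in the \emph{low} input, and reward $1$ and consumption $\one$ in the \emph{high} input.

The constant low sequence is i.i.d.\ and has optimum $rT$. If $k$ is the number of void actions that the algorithm plays in its first $T-\ell$ rounds, then $R_T^{\rm stoc}\ge r\,\E k$.

Now make the last $\ell$ inputs high, so that $\OPT\ge\ell$. The algorithm reaches them with $\rho\ell+(\rho+\beta)k$ units of each resource. If it serves $a$ of them, feasibility gives $a-\beta(\ell-a)\le\rho\ell+(\rho+\beta)k$, that is, $a\le\alpha(\ell+k)$. Therefore
\[R_T(\delta)\ge(\alpha+\delta)\ell-rT-\alpha(\ell+\E k)\ge rT-1-R_T^{\rm stoc}/r.\]
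Multiplying by $r$ proves the claim.
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $C_1:=1/\min\{\alpha,1-\alpha\}$. For large $T$ we have $|u_t|=\cO(\delta)$. Take $T\ge4m^2$, and take $\delta_0$ so small that $C_1|u_t|\le1$ and $\rho/2\le\rho_{t,j}\le1$ always hold. Write $\eta=T^{-1/2}$ and $\bm g_t=\bm b_t(\tilde x_t)-\bm\rho_t$.

\emph{Step 1: multipliers and feasibility.}
Comparing $\tilde x_t$ with the void action gives $\ip{\bm\lambda_t}{\bm g_t}\le1-(\rho/2)\|\bm\lambda_t\|_1$. The update satisfies
\begin{equation}\label{eq:ogd}
\|\bm\lambda_{t+1}\|_2^2\le\|\bm\lambda_t\|_2^2+2\eta\ip{\bm\lambda_t}{\bm g_t}+4m\eta^2.
\end{equation}
If $\|\bm\lambda_t\|_1\ge4/\rho$, the Euclidean norm does not increase. Otherwise $\|\bm\lambda_{t+1}\|_2\le4/\rho+2\eta\sqrt m\le5/\rho$. Hence $\|\bm\lambda_t\|_1\le\overline\lambda$ for all $t\le T+1$.

Each resource has $\sum_t\rho_{t,j}\le\rho T$. Indeed, if the reserve is full, its savings are at least $2\delta T\ge\sum_tu_t$. If not, then $\sum_tu_t=0$. Since $\bm\lambda_{t+1}\ge\bm\lambda_t+\eta\bm g_t$,
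\[\sum_{s\le t}b_{s,j}(\tilde x_s)\le\sum_{s\le t}\rho_{s,j}+\overline\lambda\sqrt T\le\rho T-\frac\rho2(T-t)+\overline\lambda\sqrt T.\]
This is at most $\rho T$ until the algorithm switches to the void action. Thus the algorithm is feasible, and the switch costs $\cO(\sqrt T)$ reward.

\emph{Step 2: the reward.}
Summing \eqref{eq:ogd} gives $\sum_t\ip{\bm\lambda_t}{\bm g_t}\ge-2m\sqrt T$. Moreover,
\[f_t(\tilde x_t)=\alpha v_t+\sigma_t+\ip{\bm\lambda_t}{\bm g_t}+\ip{\bm\lambda_t}{\bm\rho_t-\rho\one},\]
and the last term is at least $u_t\|\bm\lambda_t\|_1-2m\underline\lambda\delta/\phi$. Since $\underline\lambda=\cO(\delta)$,
\begin{equation}\label{eq:F}
\Rew\ge F-\cO(\delta^2T+\sqrt T),\qquad F:=\sum_t\bigl(\alpha v_t+\sigma_t+u_t\|\bm\lambda_t\|_1\bigr).
\end{equation}
Compare $\tilde x_t$ with the mixture that gives weight $\alpha$ to an action $x$ and weight $1-\alpha$ to the void action. By \eqref{eq:alpha},
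\begin{equation}\label{eq:mix}
\alpha v_t+\sigma_t\ge\alpha f_t(x)+\alpha\ip{\bm\lambda_t}{\one-\bm b_t(x)}.
\end{equation}
In particular $\sigma_t\ge0$. Comparing instead with the void action and with an action of reward $v_t$ gives
\[\sigma_t\ge\alpha\bigl((1+\beta)\|\bm\lambda_t\|_1-v_t\bigr),\qquad\sigma_t\ge(1-\alpha)\bigl(v_t-(1+\beta)\|\bm\lambda_t\|_1\bigr).\]
Hence $\bigl|\|\bm\lambda_t\|_1-v_t/(1+\beta)\bigr|\le C_1\sigma_t$, and
\begin{equation}\label{eq:F2}
F\ge\sum_t\Bigl(\alpha v_t+(1-C_1|u_t|)\sigma_t+\frac{u_tv_t}{1+\beta}\Bigr).
\end{equation}

\emph{Step 3: adversarial inputs.}
We show that $F\ge(\alpha+\delta)\OPT$. Suppose first that the reserve is full, so that all $u_t\ge0$. If $\sum_t\sigma_t\ge\delta T$, then $F\ge\alpha\sum_tv_t+\delta T$, which suffices. Otherwise $u_t=2\delta$ in every round, and \eqref{eq:F2} gives $F\ge(\alpha+\delta)\sum_tv_t$.

Suppose now that the reserve is not full. Some resource $j$ has $\lambda_{t,j}>\underline\lambda$ in all but at most $\phi T$ of the first $T_0$ rounds. Any feasible plan $(x_t^*)$ satisfies
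\[\sum_{t\le T_0}\bigl(1-b_{t,j}(x_t^*)\bigr)\ge T_0-\rho T\ge4\phi T.\]
The terms lie in $[0,2]$, so the rounds with $\lambda_{t,j}>\underline\lambda$ contribute at least $2\phi T$. Sum \eqref{eq:mix} along the plan, and note that the negative values of $u_t$ total at least $-2\delta T$. Taking the supremum over plans gives
\[F\ge\alpha\OPT+2\alpha\phi\underline\lambda T-2\delta\overline\lambda T=\alpha\OPT+\delta T\ge(\alpha+\delta)\OPT.\]

\emph{Step 4: stochastic inputs.}
Let $\bar v:=\E v_1$ and $\Gamma:=\inf_{\bm\lambda\ge\bm0}\E\max_x\cL_1(x,\bm\lambda)-\alpha\bar v$. The comparison in \eqref{eq:mix} holds for every multiplier, so $\Gamma\ge0$. Weak duality gives $\OPT_{\rm stoc}\le T(\alpha\bar v+\Gamma)$.

Both $\bm\lambda_t$ and $u_t$ are determined by the inputs before round $t$. Given those inputs, $v_t$ has mean $\bar v$ and $\sigma_t$ has mean at least $\Gamma$. Since $\sum_tu_t\ge0$ on every sequence, \eqref{eq:F2} yields
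\[\E F\ge T(\alpha\bar v+\Gamma)-C_1\Gamma\,\E\sum_t|u_t|.\]
Let $\tau$ be the number of rounds $t$ with $\sum_{s<t}\sigma_s<\delta T$. These rounds form an initial segment, and the event $\{t\le\tau\}$ is determined before round $t$. As $\sigma_t\le1+2\overline\lambda$,
\[\Gamma\,\E\tau\le\E\sum_{t\le\tau}\sigma_t\le\delta T+1+2\overline\lambda.\]
Finally, $\sum_t|u_t|\le4\delta\tau$. Therefore $\E F\ge\OPT_{\rm stoc}-\cO(\delta^2T+1)$, and \eqref{eq:F} completes the proof.
\end{proof}

\end{document}
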